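# A SHORT PROOF OF RUPPERT'S THEOREM ON DYNAMIC STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Ruppert (1979) gave a Robbins–Monro procedure for following a root $\theta_n=\langle\beta,U_n\rangle$, where $U_n$ is known and $\beta$ is an unknown element of an inner product space. He proved that the absolute errors tend to 0 in Cesàro mean almost surely. His hypotheses are bounded noise variance, sign, growth and separation conditions on the regression functions, and rate conditions on the gains and search directions. We prove this theorem in full from a one-step inequality and an elementary stopping argument, without any convergence theorem for martingales or almost supermartingales. When the regression functions stay uniformly away from 0 outside neighborhoods of their roots, the same proof admits a wider range of gains.

*AMS subject classification.* 62L20.

*Key words and phrases.* Robbins–Monro procedure, moving root, Cesàro convergence, maximal inequality.

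## 1. Introduction

Suppose that the correct setting $\theta_n$ of a control variable varies with operating conditions that can be measured. Ruppert (1979) encoded those conditions in a vector $U_n$ and assumed that $\theta_n=\langle\beta,U_n\rangle$. His procedure, an extension of that of Robbins and Monro (1951), maintains an estimate $\beta_n$ of $\beta$ and uses the setting $X_n=\langle\beta_n,U_n\rangle$. His main result, Theorem 3.3 both there and here, gives conditions under which $n^{-1}\sum_{k\le n}|X_k-\theta_k|\to0$ almost surely. Ruppert (1981) later generalized the procedure and studied asymptotic distributions.

The only proof of this theorem known to us is the original one. It bounds the regression function $R_n(X_n)$ in terms of $\|\beta_n-\beta\|$, which gives a recursion for $\|\beta_n-\beta\|^2$ with both multiplicative and additive errors. That recursion is handled by the theorem of Robbins and Siegmund (1971), which rests on the convergence theorem for supermartingales.

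We keep the squared distance, but bound $R_n(X_n)$ in terms of $L_n=(X_n-\theta_n)R_n(X_n)$, the quantity that drives the distance down. The sign and growth conditions alone give
$$R_n(X_n)^2\le 2AL_n+A^2,$$
where $A$ is the growth constant. Half of the decrease then pays for all the random error terms, and only summable constants are left. Moreover, the theorem does not need the distance to converge. It is enough that one nonnegative process be bounded, and this follows by stopping it at a fixed level.

The devices used here have precedents. The supermartingale treatment of the squared distance goes back to Gladyshev (1965), and adding the accumulated decrease to it is a step in the proof of Robbins and Siegmund. A bound on the second moment of a step in terms of its mean descent appears as a hypothesis in Polyak and Tsypkin (1973). Lei, Shi and Guo (2017) and Sebbouh, Gower and Defazio (2020) derive such bounds from convexity and smoothness. Their one-step inequalities are the closest relatives of our Lemma 3.1, and they combine them with the theorems of Doob and of Robbins and Siegmund, respectively. Lemma 3.2 is the inequality of Ville (1939) with an error term. Kushner (1966) bounded the excursions of stochastic approximation processes. Neri and Powell (2024) use Ville's inequality for the boundedness assertions in the Robbins–Siegmund theorem, and Neri, Pischke and Powell (2025) use it in place of martingale convergence. Both of these papers retain the multiplicative errors and normalize by products. Our contribution is to show that Ruppert's hypotheses, which include neither monotonicity nor continuity, already allow the reduction to constant errors.

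Section 2 states the assumptions. The complete proof is in 3.1–3.3, and the rest of the paper reuses its two lemmas. Theorem 3.5 widens the range of gains under the stronger of Ruppert's two separation conditions. Section 4 recovers his theorem on the convergence of $\beta_n$ for nonrandom, uniformly spanning $U_n$ in finite dimensions. His Theorem 4.5, on random $U_n$, is not treated.

## 2. Notation and assumptions

**2.1 NOTATION.** Throughout, $\mathcal H$ is a real inner product space, which need not be complete or separable. The $\sigma$-algebras $\mathcal F_1\subset\mathcal F_2\subset\cdots$ lie in a fixed probability space, and $E^{\mathcal F_n}$ denotes conditional expectation. Relations between random variables hold almost surely.

We give $\mathcal H$ the $\sigma$-algebra generated by its open balls. If $\beta_n$ is $\mathcal F_n$-measurable and $x\in\mathcal H$, then $\|\beta_n-x\|$ is $\mathcal F_n$-measurable, and by polarization so is $\langle\beta_n,x\rangle$.

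**2.2 ASSUMPTION.** (i) The vectors $\beta,U_n,U_n^*\in\mathcal H$ and the numbers $a_n\ge0$ are nonrandom, and $\theta_n=\langle\beta,U_n\rangle$. For some $A>0$, the real functions $R_n$ satisfy
$$(x-\theta_n)R_n(x)\ge0,\qquad |R_n(x)|\le A(|x-\theta_n|+1)\qquad\text{for all real }x.\tag{1}$$

(ii) Each $\beta_n$ is an $\mathcal F_n$-measurable element of $\mathcal H$, and $X_n=\langle\beta_n,U_n\rangle$. There are random variables $Y_n$ and a constant $\sigma^2$ such that
$$\beta_{n+1}=\beta_n-a_nY_nU_n^*,\qquad \langle\beta_n,U_n-U_n^*\rangle=0,\tag{2}$$
$$E^{\mathcal F_n}Y_n=R_n(X_n),\qquad E^{\mathcal F_n}\big(Y_n-R_n(X_n)\big)^2\le\sigma^2.\tag{3}$$

This is Ruppert's Assumption 2.5, with $U_n$ standing for his $U(s_n)$. No moment condition is placed on $\beta_1$.

**2.3 SEPARATION CONDITIONS.** Each theorem will use one of the following conditions:
$$\liminf_{n\to\infty}\ \inf\{|R_n(x)|:\ \eta\le|x-\theta_n|\}>0\qquad\text{for every }\eta>0;\tag{1}$$
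$$\liminf_{n\to\infty}\ \inf\{|R_n(x)|:\ \eta\le|x-\theta_n|\le\eta^{-1}\}>0\qquad\text{for every }\eta>0.\tag{2}$$

**2.4 NOTATION.** Define the $\mathcal F_n$-measurable variables
$$e_n=X_n-\theta_n,\qquad r_n=R_n(X_n),\qquad L_n=e_nr_n=|e_n|\,|r_n|,\qquad V_n=\|\beta_n-\beta\|^2,$$
and the constants
$$d_n=\langle\beta,U_n-U_n^*\rangle,\qquad b_n=|d_n|+a_n\|U_n^*\|^2,\qquad K=A^2+\sigma^2+1.$$

## 3. General results

**3.1 LEMMA.** *Under Assumption 2.2,*
$$r_n^2\le 2AL_n+A^2.\tag{1}$$
*If also $2Ab_n\le1$, then*
$$E^{\mathcal F_n}V_{n+1}\le V_n-a_nL_n+Ka_nb_n.\tag{2}$$

PROOF. Multiply the growth bound in (2.2.1) by $2|r_n|$. This gives
$$2r_n^2\le 2AL_n+2A|r_n|\le 2AL_n+A^2+r_n^2,$$
which is (1).

By (2.2.2), $\langle\beta_n-\beta,U_n^*\rangle=e_n+d_n$. Expand the square $V_{n+1}$, and use (2.2.3) and then $2|r_n|\le r_n^2+1$:
$$\begin{aligned}
E^{\mathcal F_n}V_{n+1}&\le V_n-2a_nr_n(e_n+d_n)+a_n^2\|U_n^*\|^2(r_n^2+\sigma^2)\\
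&\le V_n-2a_nL_n+a_nb_n(r_n^2+\sigma^2+1).
\end{aligned}$$
(All terms are integrable on each event $\{V_n\le m\}\in\mathcal F_n$.) By (1), the last term is at most $a_nb_n(2AL_n+K)\le a_nL_n+Ka_nb_n$. ∎

**3.2 LEMMA.** *For $n\ge N$, let $Z_n$ be finite, nonnegative and $\mathcal F_n$-measurable. Suppose that $E^{\mathcal F_n}Z_{n+1}\le Z_n+c_n$, where the $c_n\ge0$ are summable constants. Then for every $M>0$,*
$$P\Big(\sup_{n\ge N}Z_n>M\Big)\le E\min(Z_N/M,1)+M^{-1}\sum_{n\ge N}c_n.\tag{1}$$
*In particular, $\sup_nZ_n<\infty$ almost surely.*

PROOF. Let $G_n=\{\max_{N\le k\le n}Z_k>M\}\in\mathcal F_n$. Put $W_n=M$ on $G_n$ and $W_n=Z_n$ elsewhere. On $G_n$ we have $W_{n+1}=W_n$, and off $G_n$ we have $W_{n+1}=\min(Z_{n+1},M)\le Z_{n+1}$. Hence $EW_{n+1}\le EW_n+c_n$, and so
$$MP(G_n)\le EW_n\le E\min(Z_N,M)+\sum_{k\ge N}c_k.$$
Letting $n\to\infty$ gives (1). The right side of (1) tends to 0 as $M\to\infty$, by dominated convergence. ∎

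**3.3 THEOREM** (Ruppert). *Suppose Assumption 2.2 holds with $a_n=an^{-\alpha}$, $a>0$, and that*
$$\|U_n\|+\|U_n^*\|=O(n^\gamma),\qquad (1+\|U_n\|)\,|\langle\beta,U_n-U_n^*\rangle|=O(n^{-\varepsilon}),$$
*where $\gamma\ge0$, $\ \frac12+2\gamma<\alpha\le1$ and $\alpha+\varepsilon>1$. Suppose also that either (2.3.1) holds, or $\gamma=0$ and (2.3.2) holds. Then, almost surely,*
$$n^{-1}\sum_{k=1}^n|X_k-\theta_k|\to0.$$

PROOF. We have $b_n=O(n^{-\kappa})$ with $\kappa=\min(\varepsilon,\alpha-2\gamma)>1-\alpha\ge0$. Thus $b_n\to0$ and $\sum a_nb_n<\infty$. By Lemma 3.1, the process
$$Z_n=V_n+\sum_{k<n}a_kL_k\tag{1}$$
satisfies $E^{\mathcal F_n}Z_{n+1}\le Z_n+Ka_nb_n$ from some nonrandom index on. By Lemma 3.2 it is almost surely bounded. Fix a sample point at which it is bounded.

Since $a_k\ge a/k$, we have $\sum L_k/k<\infty$. Dominated convergence for series gives
$$n^{-1}\sum_{k\le n}L_k\le\sum_{k\ge1}\min(k/n,1)\,\frac{L_k}{k}\to0.\tag{2}$$

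Let $\eta>0$. There is a $\delta>0$ such that, for all large $n$, $|e_n|\ge\eta$ implies $|r_n|\ge\delta$. Under (2.3.1) this is immediate. If $\gamma=0$, then $|e_n|\le Z_n^{1/2}\|U_n\|$ is bounded, so (2.3.2) suffices. In either case,
$$|e_n|\le\eta+L_n/\delta\qquad\text{for all large }n.\tag{3}$$
By (2) and (3), $\limsup n^{-1}\sum_{k\le n}|e_k|\le\eta$. Since $\eta$ is arbitrary, the theorem follows. ∎

**3.4 REMARKS.** The only limit theorems used are monotone and dominated convergence. The split at level $\eta$ follows Ruppert, and (3.3.2) proves the easy case of Kronecker's lemma that is needed. Three parts of the original argument are gone:

- the two estimates of $R_n(X_n)$ through $\|\beta_n-\beta\|$;
- the multiplicative errors that they produce, and the normalization by products that removes them inside the Robbins–Siegmund theorem;
- the convergence theorem for supermartingales.

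The discarded estimates also cost a factor $\|U_n\|^2$. The proof above uses the lower bound on $\alpha$ only through $\alpha-2\gamma>1-\alpha$, so it holds unchanged for $\frac12+\gamma<\alpha\le1$.

Under (2.3.1) no bound on $V_n$ is used. We can then go further by dividing the one-step inequality by the gain, as is customary for online gradient descent (Zinkevich, 2003), and also by $n$.

**3.5 THEOREM.** *Suppose Assumption 2.2 and (2.3.1) hold with $a_n=an^{-\alpha}$, $a>0$. Let $\|U_n^*\|=O(n^\gamma)$ and $d_n=O(n^{-\varepsilon})$, where*
$$0\le2\gamma<\alpha\le1,\qquad\varepsilon>0.$$
*Then $n^{-1}\sum_{k\le n}|X_k-\theta_k|\to0$ almost surely.*

PROOF. Again $b_n=O(n^{-\kappa})$ for some $\kappa>0$. Multiply (3.1.2) by $n^{\alpha-1}$ and use $(n+1)^{\alpha-1}\le n^{\alpha-1}$. For large $n$, the process
$$Z_n=n^{\alpha-1}V_n+a\sum_{k<n}L_k/k$$
then satisfies $E^{\mathcal F_n}Z_{n+1}\le Z_n+Kab_n/n$. Since $\sum b_n/n<\infty$, Lemma 3.2 gives $\sum L_k/k<\infty$ almost surely. Now (3.3.2) and (3.3.3) apply as before. ∎

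**3.6 EXAMPLES.** Let $\beta=\beta_1=0$, $U_n^*=U_n$, $R_n(x)=x$ and $Y_n=X_n+\xi_n$. Here the $\xi_n$ are independent fair signs and $\mathcal F_n=\sigma(\xi_k:k<n)$.

(i) Theorem 3.5 fails at $\alpha=2\gamma$. Take $\mathcal H=\mathbb R$, $U_n=n^\gamma$ and $a_n=n^{-2\gamma}$. Then $\beta_{n+1}=-n^{-\gamma}\xi_n$, so $|X_n-\theta_n|\ge1$ for every $n\ge2$.

(ii) Under the hypotheses of Theorem 3.5, $\|\beta_n-\beta\|$ need not have the finite limit that the original proof establishes. Take the $U_n$ orthonormal in $l_2$ and $a_n=n^{-1/2}$. Then $X_n=\theta_n=0$, while $V_n=\sum_{k<n}k^{-1}\to\infty$.

## 4. The finite dimensional case

**4.1 FOREWORD.** Ruppert's Theorem 4.2 gives convergence of $\beta_n$ itself when enough blocks of consecutive $U_n$ span the space uniformly. It too follows from Lemmas 3.1 and 3.2. The argument within a block is his. The final step, which restarts the maximal inequality at a time when $V_n$ is probably small, is as in Neri, Pischke and Powell (2025, Theorem 2.8).

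**4.2 THEOREM** (Ruppert). *Suppose Assumption 2.2 and (2.3.2) hold with $\mathcal H=\mathbb R^k$ and $U_n^*=U_n$, and that*
$$\sum a_n^2\|U_n\|^2(1+\|U_n\|^2)<\infty.\tag{1}$$
*Let $B_l=\{n_l,\dots,n_l+p-1\}$, where $p$ is fixed and $n_{l+1}\ge n_l+p$, and put $m_l=\min_{j\in B_l}a_j$. Suppose that $\sum m_l=\infty$ and that, for some $\lambda,\Lambda>0$,*
$$\lambda\|x\|^2\le\sum_{j\in B_l}\langle x,U_j\rangle^2\le\Lambda\|x\|^2\qquad\text{for all }x\text{ and }l.\tag{2}$$
*Then $\beta_n\to\beta$ almost surely. If the $U_n$ are bounded, then also $X_n-\theta_n\to0$ almost surely.*

PROOF. Here $b_n=a_n\|U_n\|^2$, and (1) says that $\sum(a_nb_n+b_n^2)<\infty$. By the two lemmas, the process (3.3.1) is almost surely bounded, so $\sup V_n<\infty$ and $\sum a_nL_n<\infty$. By (3.1.1),
$$\|\beta_{n+1}-\beta_n\|^2=a_nb_nY_n^2\le2a_nb_n\big(2AL_n+A^2+(Y_n-r_n)^2\big).$$
Since $E(Y_n-r_n)^2\le\sigma^2$, the right side is almost surely summable. Hence $\beta_{n+1}-\beta_n\to0$.

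Fix $\eta>0$ and a sample point with these properties, and let $\rho=\frac12(\lambda\eta/p)^{1/2}$. By (2), $\|U_j\|^2\le\Lambda$ on the blocks, so $e_j$ is bounded there. If $V_{n_l}>\eta$, then (2) gives a $j\in B_l$ with $|\langle\beta_{n_l}-\beta,U_j\rangle|>2\rho$. For large $l$ this forces $|e_j|>\rho$, because the increments of $\beta_n$ tend to 0. By (2.3.2) we then have $L_j\ge\rho\delta$, with $\delta>0$ independent of $l$. The blocks are disjoint and $\sum a_nL_n<\infty$, so, with $I$ denoting an indicator,
$$\sum_l m_l\,I\{V_{n_l}>\eta\}<\infty\qquad\text{almost surely.}$$

Since $\sum m_l=\infty$, the $m_l$-weighted averages of these indicators tend to 0 almost surely, and therefore in mean. Thus $\liminf_lP(V_{n_l}>\eta)=0$.

For large $l$, apply (3.2.1) to $V_n$ itself, starting at $N=n_l$. For each $M>0$,
$$P\big(\limsup_nV_n>M\big)\le\frac\eta M+P(V_{n_l}>\eta)+\frac KM\sum_{n\ge n_l}a_nb_n.$$
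Take the lower limit in $l$, and then let $\eta\to0$. The left side is 0 for every $M>0$, so $V_n\to0$. The last assertion follows from $|e_n|\le V_n^{1/2}\|U_n\|$. ∎
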